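# Facets Linking Rerouting and Sector Occupancy in Air Traffic Flow Management

Claude

*Autonomous unpublished manuscript*

This paper studies the integer programming model of Bertsimas, Lulli, and Odoni for air traffic flow management (ATFM) with rerouting. Those authors showed that two families of inequalities, at special forks and joints of the route digraph, define facets. We keep the setting of their proof: flights may be cancelled, capacities are positive, and there are no flight connections or binding duration limits. We include the occupancy variables that linearize the sector capacities, and we determine all facets through the origin, other than monotonicity constraints, in two cases. In the first, the route digraph is arbitrary and the minimum times from any sector to the joints that follow it differ by at most one period. In the second, the times are arbitrary and every node has at most two predecessors and two successors. The facets correspond to directed cuts in the first case and to directed cycles in the second.

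We also characterize the digraphs whose facets through the origin always have 0–1 occupancy coefficients. A difference of two periods already produces exponentially large coefficients on nine nodes. Under additional conditions on traffic and capacities, we obtain facets in the original variables that couple flights and sectors. On a four-node example, the new inequalities close an unbounded integrality gap left by all single-flight inequalities in the original variables.

*Subject classifications:* transportation: air traffic; programming: integer, facets.

## 1. Introduction

When weather reduces the capacity of part of the airspace, traffic managers must decide which flights to delay and which to reroute. Integer programs for these decisions are very large, so their usefulness depends on the strength of their linear relaxations. In particular, a relaxation should charge a fractional flight for the sector capacity that it uses.

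For fixed routes, Bertsimas and Stock Patterson (1998) gave a formulation in which several constraints define facets and sector occupancy is a linear function of the variables. Bertsimas, Lulli, and Odoni (2011), henceforth BLO, added rerouting without indexing variables by arcs or routes. Their Theorem 1 gives facets at a joint that is the only successor of each of its predecessors. Their Theorem 2 gives facets at a fork that is the only predecessor of each of its successors. Neither theorem involves occupancy, which becomes nonlinear once rerouting is allowed.

Later models enlarge the variable space. Agustín et al. (2012) index variables by arcs, Zhu and Wei (2019) index them by routes, and Balakrishnan and Chandran (2014) generate whole trajectories as columns. In the node variables, the closest general result is Vande Vate's (1989) description of the convex hull of the node sets of paths in an acyclic digraph; see also Kaibel and Loos (2011). Applied to a time-expanded digraph, it describes the hull of a single flight's arrival variables. It does not account for occupancy, and §3 shows that imposing this entire hull can leave an unbounded gap.

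The present paper describes arrivals and occupancy together. We partition the arcs that enter joints into *blocks*, and show that every nontrivial facet through the origin belongs to one block of one flight. Theorems 1 and 2 list these facets, without repetition, for two classes of blocks. The fork and the joint treated by BLO are the simplest blocks of the first class, and even their joint has exponentially many further facets. Theorem 3 shows that the hypothesis on the times and the hypothesis on the digraph are each sharp. Theorem 4 returns to the polytope of BLO and gives facets that involve many flights.

We rely on three established ideas: projection of an extended formulation (Balas and Pulleyblank 1983), the cut conditions for flows (Gale 1957) with the connectivity test for their redundancy (Wallace and Wets 1993), and the cycle conditions for potentials (see Schrijver 2003).

The rest of the paper has three parts. The model and the facet results are in §2, the strength of the relaxation is examined in §3, and §4 concludes. The longer proofs are in the appendix.

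## 2. The Mathematical Model

The routes of a flight are the $o$-$d$ paths of an acyclic digraph $G=(V,A)$, and every node lies on a route. The nodes $o$ and $d$ are airports, and the others are sectors. As in BLO, the routes are the maximal chains of a partial order, so $G$ has no transitive arcs. A *joint* is a node with at least two predecessors. In particular, $o$ is not a predecessor of a joint. We omit the flight index $f$ when only one flight is involved.

### 2.1. The Mathematical Formulation

**Notation.** We write

- $\mathcal P_j$ and $\mathcal L_j$ for the immediate predecessors and successors of $j$;
- $l_{ij}$ for the *lag* of arc $(i,j)$, a positive integer giving the minimum time from entering $i$ to entering $j$;
- $T_j=[\underline T_j,\overline T_j]$ for the window of $j$, contained in a finite horizon $\mathcal T$;
- $S_i(t)$ for the capacity of the *sector-period* $(i,t)$, where $i$ is a sector and $t\in\mathcal T$.

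An *event* is a pair $(j,t)$ with $t\in T_j$. A *transition* is a pair of events $(i,s),(j,\tau)$ with $(i,j)\in A$ and $\tau\ge s+l_{ij}$. If $i$ is a sector, the transition *occupies* $(i,t)$ for $s\le t<\tau$. A *trajectory* is a sequence of consecutive transitions from an event of $o$ to an event of $d$. After deleting useless nodes and arcs and trimming the windows, we may assume that every event and every arc lies on a trajectory.

**The Decision Variables.** The variable $w_{j,t}$ is 1 if the flight has entered $j$ by period $t$. It is read as 0 before the window, and as $w_{j,\infty}:=w_{j,\overline T_j}$ after it. Put $x_{j,t}=w_{j,t}-w_{j,t-1}$.

**The Constraints.** We work in the setting of the facet proof in the appendix of BLO:

- a flight may be cancelled;
- no flights are connected;
- the limit on flight duration excludes no trajectory;
- all capacities are positive integers.

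The routing constraints then say that each $w^f$ is zero or the vector of a trajectory. Departures and arrivals are limited by the airport capacities, and the sector constraints are

$$\sum_f\max\Big\{0,\;w^f_{i,t}-\sum_{j\in\mathcal L^f_i}w^f_{j,t}\Big\}\le S_i(t).\tag{1}$$

Let $IP$ be the convex hull of the feasible vectors $w$. On a trajectory, the maximum in (1) is 1 exactly when $(i,t)$ is occupied. The linear form of (1) is

$$y^f_{i,t}\ge0,\qquad y^f_{i,t}\ge w^f_{i,t}-\sum_{j\in\mathcal L_i^f}w^f_{j,t},\qquad\sum_f y^f_{i,t}\le S_i(t).\tag{2}$$

Let $IP^y$ be the convex hull of the feasible pairs $(w,y)$.

For one flight, let $K$ be the cone generated by the arrival and occupancy vectors $(w(P),y(P))$ of its trajectories $P$, together with the unit vectors of the $y$-coordinates. Each generator is feasible when all other flights have zero variables. The cone generated by $IP^y$ is therefore $\prod_fK^f$. Hence **the facets of $IP^y$ through the origin are given by the facets of the cones $K^f$.**

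A facet inequality of $K^f$ with no $y$-term defines a facet of the projection of $K^f$ onto $w^f$, and hence a facet of $IP$. We call a facet *trivial* if it is defined by a monotonicity constraint $x_{j,t}\ge0$.

### 2.2. Blocks and Circuits

Form a bipartite graph with a left node for every $i\ne d$, a right node for every joint, and an edge for every arc of $G$ that enters a joint. Its components are the *blocks*. A node that precedes no joint forms a block by itself.

A *crossing* is a triple $(i,j,\tau)$ with $(i,j)\in A$, $\tau\in T_j$, and $\tau-l_{ij}\ge\underline T_i$. Let $N$ be the acyclic network on the events with the following arcs:

- each crossing $(i,j,\tau)$, from $(i,\min\{\tau-l_{ij},\overline T_i\})$ to $(j,\tau)$;
- a *holding arc* from $(i,s)$ to $(i,s+1)$, for $i\ne d$ and $\underline T_i\le s<\overline T_i$.

Trajectories correspond one-to-one to the paths of $N$ from events of $o$ to events of $d$.

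For the analysis only, give each crossing a variable $\varphi_{ij\tau}$. Let $E$ be the linear space of triples $(w,y,\varphi)$ satisfying

$$\sum_i\varphi_{ij\tau}=x_{j,\tau}\quad(j\ne o,\ \tau\in T_j),\qquad\sum_{j,\tau}\varphi_{ij\tau}=w_{i,\infty}\quad(i\ne d).\tag{3}$$

The *elements* of a node $i\neq d$ are its crossings into joints, its holding arcs, and its sector-periods. They belong to the block of the left node $i$. Their *slacks* are, respectively, $\varphi_{ij\tau}$ and

$$h_{i,s}=w_{i,s}-\sum_j\sum_{\tau\le s+l_{ij}}\varphi_{ij\tau},\qquad q_{i,t}=y_{i,t}-w_{i,t}+\sum_j\sum_{\tau\le t}\varphi_{ij\tau}.\tag{4}$$

Let $z$ be the vector of all slacks. A vector $\mu$ indexed by the elements is *balanced* if, on $E$, the value of $\mu\cdot z$ depends only on $(w,y)$. A *circuit* is an inclusion-minimal support of a nonzero, nonnegative balanced vector.

A set $C$ of elements is *admissible* if both of the following hold:

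- every event not at $d$ has a leaving arc of $N$ outside $C$;
- every event of a joint has an entering crossing outside $C$.

**PROPOSITION 1.** *Every circuit $C$ lies in one block and determines its vector $\mu^C$ up to a positive factor. The inequality $\mu^C\cdot z\ge0$ is valid for $K$. These inequalities give a bijection between the admissible circuits and the nontrivial facets of $K$.*

We can thus speak of the nontrivial facets that *belong to* a block.

### 2.3. Cut Facets and Cycle Facets

A block is *near-uniform* if, for each of its left nodes $i$, there is an integer $m_i$ such that every lag from $i$ to a joint is $m_i$ or $m_i+1$. When all lags are equal, as in the experiments of BLO, every block is near-uniform.

For such a block, define

$$u_{i,s}=w_{i,s}-\sum_{j\in\mathcal L_i:\,|\mathcal P_j|=1}w_{j,s+l_{ij}},\qquad v_{i,t}=w_{i,t}-y_{i,t}-\sum_{j\in\mathcal L_i:\,|\mathcal P_j|=1}w_{j,t}.$$

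Give each left node $i$ a copy of the real line, and place its elements on that line as follows.

| Element | Position $p$ | Label $b_i(p)$ |
|---|---|---|
| crossing $(i,j,\tau)$ | $\tau-(l_{ij}-m_i)/2$ | none |
| sector-period $(i,t)$ | $t+1/4$ | $v_{i,t}$ |
| holding arc leaving $(i,s)$ | $s+m_i+3/4$ | $u_{i,s}$ |

Put $b_i(-\infty)=0$ and $b_i(+\infty)=u_{i,\infty}$. The labelled points divide the line into *cells* $(i;p,p')$.

The digraph $M$ has these cells and the events of the block's joints as nodes. It has one arc per element:

- a holding arc points from the cell on its left to the cell on its right;
- a sector-period points from the cell on its right to the cell on its left;
- a crossing $(i,j,\tau)$ points from the cell containing it to $(j,\tau)$.

Let $\delta(X)$ denote the set of arcs entering a node set $X$.

**THEOREM 1.** *The nontrivial facets belonging to a near-uniform block are exactly those defined by*

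$$\sum_{(i;p,p')\in X}\big(b_i(p')-b_i(p)\big)\le\sum_{(j,\tau)\in X}x_{j,\tau},\tag{5}$$

*where no arc of $M$ leaves $X$, both $X$ and its complement are nonempty and weakly connected, and $\delta(X)$ is admissible. Different sets $X$ give different facets.*

A block is *thin* if it is a path or a cycle. Every block is thin when each node of $G$ has at most two predecessors and two successors. An example is a grid flown only eastward and northward.

List a thin block as $i_0,j_1,i_1,\dots,j_n,i_n$, where the $j_k$ are its joints. For a cycle, read indices modulo $n$. Let $\theta_k$ be the first period in which both predecessors of $j_k$ have a crossing into it.

The nodes of the digraph $D$ are the pairs $(k,t)$, with the following identifications. All pairs with $t<\theta_k$ form one node $\alpha$, and all pairs with $t\ge\overline T_{j_k}$ form one node $\omega$. If the block is a path, then $\alpha=\omega$, and $(0,\cdot)$ and $(n+1,\cdot)$ also denote this node. Again there is one arc per element.

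| Element | Tail | Head |
|---|---|---|
| crossing $(i_{k-1},j_k,\tau)$ | $(k,\tau-1)$ | $(k,\tau)$ |
| crossing $(i_k,j_k,\tau)$ | $(k,\tau)$ | $(k,\tau-1)$ |
| sector-period $(i_k,t)$ | $(k,t)$ | $(k+1,t)$ |
| holding arc leaving $(i_k,s)$ | $(k+1,\,s+l_{i_kj_{k+1}})$ | $(k,\,s+l_{i_kj_k})$ |

**THEOREM 2.** *For arbitrary lags, the nontrivial facets belonging to a thin block are exactly those defined by*

$$\sum_{e\in C}z_e\ge0,\tag{6}$$

*where $C$ is an admissible simple directed cycle of $D$, loops included. The variables $\varphi$ cancel from (6) by (3). Different cycles give different facets.*

Each theorem holds whatever the other blocks may be. Parts (a) and (b) below recover the two theorems of BLO for the aligned windows used in their proof. Part (c) gives further facets at the same joint, exponentially many in $|\mathcal P_j|$.

**COROLLARY 1.** *(a) Suppose that $i\ne d$ precedes no joint, that $\underline T_i\le s<\overline T_i$, and that $s+l_{ij}\in T_j$ for some $j\in\mathcal L_i$. Then $\sum_{j\in\mathcal L_i}w_{j,s+l_{ij}}\le w_{i,s}$ defines a facet of $IP^y$ and of $IP$.*

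*For (b) and (c), let $j$ be a joint with $\mathcal L_i=\{j\}$ and $T_j=T_i+l_{ij}$ for all $i\in\mathcal P_j$. Let $\underline T_j\le t<\overline T_j$.*

*(b) The inequality $w_{j,t}\le\sum_{i\in\mathcal P_j}w_{i,t-l_{ij}}$ defines a facet of $IP^y$ and of $IP$.*

*(c) Let $\emptyset\ne I\subseteq\mathcal P_j$ and $\underline T_j-1\le s<t$, where $s=\underline T_j-1$ if $I=\mathcal P_j$. Then*

$$\sum_{i\in I}(w_{i,t}-w_{i,s-l_{ij}})-(w_{j,t}-w_{j,s})\le\sum_{i\in I}y_{i,t}\tag{7}$$

*defines a facet of $IP^y$.*

The linearization (2) contains only the case $|I|=1$, $s=\underline T_j-1$ of (7).

### 2.4. Sharpness of the Hypotheses

The $y$-coefficients of a facet of $K$ are determined up to a common factor, since $K$ contains the unit vectors of the $y$-coordinates. In (5) and (6), written in the form "$\ge0$", they all lie in $\{0,1\}$. This property fails when either hypothesis is relaxed.

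**THEOREM 3.** *(a) The following are equivalent for a route digraph $G$.*

1. *Every block is thin or contains at most one joint.*
2. *For all lags and windows, every facet of $K$ can be scaled to have its $y$-coefficients in $\{0,1\}$.*

*(b) There is a nine-node digraph, with one lag equal to 3 and all others equal to 1, that has the following property. For every $n\ge1$, there are windows of length $O(n)$ for which a facet of $K$ has two positive $y$-coefficients in the ratio $2^n:1$.*

If the exceptional lag in (b) is lowered to 2, Theorem 1 applies to every block.

### 2.5. Facets Coupling Several Flights

The occupancy variables can be eliminated by summing over flights. Let $R$ be a nonempty set of sector-periods, with total capacity $S(R)$. Let $R_f$ consist of the members of $R$ whose sectors are available to flight $f$.

For each $f$ with $R_f\ne\emptyset$, suppose that

$$g_f(w^f)\le\sum_{r\in R_f}y_r^f$$

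defines a facet of $K^f$, and put $g_f=0$ for the other flights. A trajectory is *tight* if it satisfies this inequality with equality. It is *$r$-simple* if it is tight and $r$ is the only member of $R$ that it occupies.

**THEOREM 4.** *The inequality $\sum_fg_f(w^f)\le S(R)$ is valid for $IP$. It defines a facet of $IP$ if*

1. *all airport capacities, and all sector capacities outside $R$, exceed $S(R)$;*
2. *for each $r\in R$, more than $S(R)$ flights have an $r$-simple trajectory; and*
3. *the sets $R_f$ form a connected hypergraph on $R$.*

For example, take $R=I\times\{t\}$ and assume Condition 1. Suppose that the flights able to use a sector of $I$ number more than $S(R)$, and that all of them satisfy the hypotheses of Corollary 1(c) for the same $I$, $j$, and $t$. Summing over these flights gives the facet

$$\sum_f\Big(\sum_{i\in I}w^f_{i,t}-w^f_{j,t}\Big)\le\sum_{i\in I}S_i(t).$$

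Indeed, $R_f=R$ for these flights, and a trajectory that enters $i\in I$ at $t+1-l_{ij}$ and $j$ at $t+1$ is $(i,t)$-simple.

## 3. Strength of the Relaxation

### 3.1. Size and Separation

Suppose that every block is near-uniform or thin. Then $K$ is described by $x\ge0$, the inequalities (5) and (6), and one equation per block:

$$\sum_{i\text{ a left node}}u_{i,\infty}=\sum_{j\text{ a right node}}w_{j,\infty}.\tag{8}$$

Remark 1 in the appendix justifies (8). The digraphs $M$ and $D$ of a flight have $O(|A||\mathcal T|)$ arcs in total.

Inequality (5) is valid whenever no arc leaves $X$. Its separation is therefore a maximum-weight closure problem, solved by one minimum cut. To separate (6), take any solution $\varphi$ of (3) and look for a negative cycle in $D$ with lengths $z$.

Adding $w_{o,\infty}=1$ forbids cancellation. The resulting section of $K$ is the convex hull of the trajectories, with $y$ allowed to increase. Together with the capacity constraints, these sections give the same bound as the linear program with one variable per trajectory.

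### 3.2. A Four-Node Instance

Let $n\ge4$ be a power of 2. Consider $n$ flights from $o$ to $d$, none of which may be cancelled. Each uses one of two parallel sectors, 1 and 2, of capacity one. The lags are 1 and the airports are uncongested. Departures are scheduled at 0 and arrivals at 2. The windows are $T_o=[0,n]$, $T_1=T_2=[1,n+1]$, and $T_d=[2,n+2]$.

In the objective of BLO, ground delay $g$ and total delay $\Delta\ge g$ cost

$$\Delta^{1+\epsilon_2}-g^{1+\epsilon_2}+g^{1+\epsilon_1},\qquad0<\epsilon_1<\epsilon_2.$$

**PROPOSITION 2.** *In this instance, the relaxation consisting of (2) and all valid single-flight inequalities in $w$ has integrality gap at least $\frac12\big(n/(4\log_2n)\big)^{1+\epsilon_1}$. Once (7) is added, its value equals the integer optimum.*

**PROOF.** The function $g^{1+\epsilon_2}-g^{1+\epsilon_1}$ is nondecreasing on the nonnegative integers. A trajectory therefore costs at least $\Delta^{1+\epsilon_1}$, with equality if $g=\Delta$.

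Inequality (7) with $I=\{1,2\}$ and the valid inequality $w_{d,t+1}\le w_{1,t}+w_{2,t}$ give $x_{d,t+1}\le y_{1,t}+y_{2,t}$. For $t=1$, use (2) in place of (7). So at most two flights land per period, even fractionally, and the cost is at least

$$2\sum_{g=0}^{n/2-1}g^{1+\epsilon_1}\ge\frac n2\Big(\frac n4\Big)^{1+\epsilon_1}.$$

Releasing two flights per period attains the left-hand side.

Now omit (7). Let each flight be a mixture of trajectories without airborne delay, split equally between the sectors. Let the fraction with ground delay at most $g\geq 0$ be $F(g)=\min\{1,2^{g+1}/n\}$. Then $w_{i,1}-w_{d,1}=1/n$, and for $t\ge2$,

$$w_{i,t}-w_{d,t}=\tfrac12F(t-1)-F(t-2)\le0.$$

Thus (2) can be satisfied. No delay exceeds $\log_2n$, so the cost is at most $n(\log_2n)^{1+\epsilon_1}$. □

## 4. Conclusions

The fork and joint facets of BLO are part of a complete classification of the nontrivial facets through the origin of the linearized model, valid on every near-uniform or thin block. The facets that involve occupancy can change the order of magnitude of the bound. Under the conditions of Theorem 4, they also yield facets of the original polytope that couple flights.

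Theorem 3 concerns coefficients and does not imply hardness, since the variables $\varphi$ give a compact extended formulation of $K$ in all cases. Our inequalities remain valid with flight connections or binding duration limits, but we do not claim that they remain complete or facet defining there. Those extensions, and computational tests on traffic data, are left for further work.

## Appendix

We use the standard fact that the circulations of a digraph and its *tensions*, the vectors with entries $\pi(\text{head})-\pi(\text{tail})$, are orthogonal complements.

**PROOF OF PROPOSITION 1.** Let $\hat K=\{(w,y,\varphi)\in E:x\ge0,\ z\ge0\}$. A crossing into a node that is not a joint has $\varphi_{ij\tau}=x_{j,\tau}$. By (3) and (4), a point of $\hat K$ therefore gives a nonnegative flow $(\varphi,h)$ in $N$, with supplies $x_{o,t}$ and demands $x_{d,t}$. Decomposing it into paths with weights $\gamma_P$ gives

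$$w=\sum_P\gamma_Pw(P),\qquad y=\sum_P\gamma_Py(P)+q.$$

Conversely, every generator of $K$ lifts to $\hat K$. So $K$ is the projection of $\hat K$.

Let $Z$ be the space of slack vectors of the points $(0,0,\varphi)\in E$. The balanced vectors form $Z^\perp$. At $w=0$, crossings into nodes other than joints vanish, and (3) and (4) separate by blocks. Hence $Z$ is a direct sum over the blocks, and each circuit lies in one block.

Every balanced vector $\nu$ supported in a circuit $C$ is a multiple of $\mu^C$. Otherwise, for a suitable real $\eta$, the vector $\mu^C+\eta\nu$ would be nonnegative and nonzero with smaller support. Validity follows from $z\ge0$.

Let $C$ be any admissible set. Since $N$ is acyclic, every arc of $N-C$ lies on a trajectory that avoids $C$, and every event is entered by such a trajectory. Add these trajectories and the unit vectors of the sector-periods outside $C$. The result is a point of $\hat K$ with

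$$x>0,\qquad z_e=0\quad(e\in C),\qquad z_e>0\quad(e\notin C).\tag{9}$$

In particular, taking $C=\emptyset$ shows that $\hat K$ spans $E$.

Now let $C$ be an admissible circuit. The face $\mu^C\cdot z=0$ of $K$ is proper. By (9), its preimage in $\hat K$ spans the subspace $\{z_C=0\}$ of $E$. A linear function of $(w,y)$ that vanishes on the face therefore equals $\nu\cdot z$ on $E$, for some $\nu$ supported in $C$. This $\nu$ is balanced, so it is a multiple of $\mu^C$. The face is thus a facet. By (9) it is nontrivial, and it determines $C$ as the set of slacks that vanish on its preimage.

Conversely, let $\psi\ge0$ define a nontrivial facet $F$. By Farkas' lemma, $\psi=\rho\cdot x+\mu\cdot z$ on $E$, with $\rho,\mu\ge0$. No coordinate of $x$ vanishes identically on $F$, so $\rho=0$. Hence $\mu$ is balanced and nonzero, and its support contains a circuit $C$. The proper face $\mu^C\cdot z=0$ contains $F$, and so equals $F$. Finally, a point of $F$ with $x>0$ lifts to a flow that avoids $C$ and has positive entry at every event. Therefore $C$ is admissible. □

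**REMARK 1.** Since $\hat K$ spans $E$, the linear hull of $K$ consists of the pairs $(w,y)$ for which (3) is solvable. Within a block, (3) is a transportation system, without sign constraints, between the left nodes and the events of the joints. Its graph is connected, because every predecessor of a joint $j$ has a crossing into $(j,\overline T_j)$. It is therefore solvable exactly when (8) holds. For the same reason, $M$ is weakly connected.

**PROOF OF THEOREM 1.** Because $l_{ij}-m_i\in\{0,1\}$, a crossing $(i,j,\tau)$ lies to the left of the sector-period $(i,t)$ exactly when $\tau\le t$. It lies to the left of the holding arc leaving $(i,s)$ exactly when $\tau\le s+l_{ij}$.

Let $\Phi_i(p)$ be the sum of $\varphi$ over the crossings from $i$ into joints that lie to the left of $p$. Then (3) and (4) give

$$h_{i,s}=u_{i,s}-\Phi_i(s+m_i+\tfrac34),\qquad -q_{i,t}=v_{i,t}-\Phi_i(t+\tfrac14),\qquad\Phi_i(+\infty)=u_{i,\infty}.$$

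Regard $z$ as a flow in $M$. Its net rightward flow across a labelled point $p$ is $b_i(p)-\Phi_i(p)$. The cell $(i;p,p')$ thus has net outflow $b_i(p')-b_i(p)$, and the event $(j,\tau)$ has inflow $x_{j,\tau}$. Conversely, these balance equations imply the block's equations in (3) and (4), by summation over the cells from left to right.

At $w=y=0$ all the balances vanish. The block's part of $Z$ is therefore the circulation space of $M$, and its balanced vectors are the tensions. Taking upper level sets of the potential writes a nonnegative tension as a nonnegative combination of incidence vectors of cuts $\delta(X)$ with no arc leaving $X$. In a connected digraph, such a nonempty cut is minimal exactly when both sides are connected. These minimal cuts are thus the circuits.

Summing the balances over $X$ shows that $\sum_{e\in\delta(X)}z_e$ is the slack of (5). Proposition 1 completes the proof. □

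**PROOF OF THEOREM 2.** Let $(0,0,\varphi)\in E$, and put

$$\pi(k,t)=\sum_{\tau\le t}\varphi_{i_{k-1}j_k\tau}.$$

For a path, also put $\pi(0,\cdot)=\pi(n+1,\cdot)=0$.

The first equations of (3) say that crossings into $j_k$ before $\theta_k$ have value zero, and that from $\theta_k$ on the two crossings into each event have opposite values. The second equations say that $\pi(k,\infty)=\pi(k+1,\infty)$ for every left node $i_k$. Thus $\pi$ is a well-defined function on the nodes of $D$ with $\pi(\alpha)=0$. Conversely, taking differences of any such function gives a solution of the block's equations at $w=0$.

The two crossings into $(j_k,\tau)$ have slacks $\pm\big(\pi(k,\tau)-\pi(k,\tau-1)\big)$. By (4),

$$q_{i_k,t}=\pi(k+1,t)-\pi(k,t),\qquad h_{i_k,s}=\pi(k,s+l_{i_kj_k})-\pi(k+1,s+l_{i_kj_{k+1}}).$$

In every case the slack is $\pi(\text{head})-\pi(\text{tail})$. The block's part of $Z$ is therefore the tension space of $D$, and its balanced vectors are the circulations. The minimal supports of nonzero nonnegative circulations are the simple directed cycles. Apply Proposition 1. □

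**PROOF OF COROLLARY 1.** (a) Here $M$ is an oriented path. Let $X$ consist of the cells to the right of the holding arc leaving $(i,s)$. That arc alone forms $\delta(X)$, and its slack is $u_{i,s}$. The cut is admissible because a crossing leaves $(i,s)$.

For (b) and (c), take $m_i=l_{ij}$.

(b) Let $X$ consist of all cells to the right of $t+3/4$ and the events $(j,\tau)$ with $\tau>t$. The two sides are connected through $(j,t+1)$ and $(j,t)$, respectively. The cut consists of the holding arcs leaving the events $(i,t-l_{ij})$, and each of these events keeps its crossing into $(j,t)$. By (8), inequality (5) is the one stated.

(c) Let $X$ consist of the events $(j,\tau)$ with $s<\tau\le t$ and, for $i\in I$, the cells between $s+3/4$ and $t+1/4$. If $s=\underline T_j-1$, replace $s+3/4$ by $-\infty$. No arc leaves $X$, it is connected through $(j,t)$, and (5) becomes (7).

Outside $X$, the event $(j,\overline T_j)$ connects the later cells of $I$ and the lines of the sectors outside $I$. If $s\ge\underline T_j$, the event $(j,s)$ connects the earlier cells of $I$ to a sector outside $I$. Every event outside $X$ is adjacent to one of these cells, so the complement is connected.

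Each event in $X$ keeps its crossings from $I$. A sector outside $I$ keeps all its holding arcs and its crossing into $(j,\overline T_j)$. A sector in $I$ keeps all its crossings. So the cut is admissible. □

The proof of Theorem 3 needs a way of forcing relations among the coefficients of a facet. Choose prices $\lambda\ge0$ on the sector-periods, and a nondecreasing function $H_i$ on $T_i$ for each $i\ne d$. Put $\Lambda_i(\tau)=\sum_{t<\tau}\lambda_{i,t}$, with $\Lambda_o=0$.

The *level* of a crossing $(i,j,\tau)$ with tail $(i,s)$ is $H_i(s)-\Lambda_i(\tau)$. Two crossings into the same event are *tied* if both attain the maximum level at that event.

**PROPOSITION 3.** *If $\lambda_r>0$, there are a facet of $K$, with $y$-coefficients $\lambda'\geq 0$, and functions $H_i'$ such that*

- *$\lambda'_r>0$, and $\lambda'$ vanishes wherever $\lambda$ does;*
- *$H_i'$ is constant on every interval on which $H_i$ is constant;*
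- *crossings that are tied under $(H,\lambda)$ have equal levels under $(H',\lambda')$.*

**PROOF.** Let $\beta(j,\tau)$ be the maximum level at $(j,\tau)$. For $i\neq d$, let $a(i,s)$ be the minimum of $\beta(j,\tau)+\Lambda_i(\tau)$ over the transitions leaving $(i,s)$. Since $H_i$ is nondecreasing, $a(i,s)\ge H_i(s)$.

Give a transition the *loss* $\beta(j,\tau)+\Lambda_i(\tau)-a(i,s)\ge0$. Every event not at $d$ has a lossless leaving transition. Suppose that a crossing into $(j,\tau)$ has maximum level and tail $(i,s^*)$. Then the transition from $(i,s)$ to $(j,\tau)$ is lossless whenever $s\le s^*$ and $H_i(s)=H_i(s^*)$. Hence every event not at $o$ has a lossless entering transition, and every lossless transition extends to a lossless trajectory.

The total loss of a trajectory is the value of

$$\psi=\sum_{j\ne o,\ \tau}\beta(j,\tau)x_{j,\tau}+\sum_{i\ne d,\ s}\big(\Lambda_i(s)-a(i,s)\big)x_{i,s}+\lambda\cdot y.$$

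Thus $\psi\ge0$ on $K$, and on $K$ the function $\psi$ is a positive combination of facet-defining functions. Evaluate this identity at the unit vectors of the $y$-coordinates. One of the functions, say $\psi'=c'\cdot x+\lambda'\cdot y$, has the first required property. It also vanishes on every lossless trajectory.

For an event $e$, let $\pi(e)$ be the value of $\psi'$ accumulated along a lossless initial segment ending with the entry at $e$. This is well defined, because all such segments have a common lossless completion. For a lossless transition from $(i,s)$ to $e=(j,\tau)$,

$$\big(\Lambda_i'(s)-\pi(i,s)\big)-\Lambda'_i(\tau)=c'_e-\pi(e).$$

On each maximal interval on which $H_i$ is constant, set $H_i'=\Lambda_i'(s)-\pi(i,s)$, where $s$ is the first period of the interval. Every crossing of maximum level into $e$ then has the new level $c'_e-\pi(e)$. □

**PROOF OF THEOREM 3.** A block with at most one joint is near-uniform for all lags. So Condition 1 of part (a) implies Condition 2, by Theorems 1 and 2.

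The remaining claims follow from three constructions. In each, unspecified lags are 1, and unspecified prices and functions $H_i$ are zero. The windows are

$$T_j=[-\Theta+\operatorname{dist}(o,j),\ \Theta-\operatorname{dist}(j,d)],$$

with distances measured in lags. For large $\Theta$, all events and arcs lie on trajectories, and all periods used below lie inside the windows.

A *rise* of $i$ at $s$ is the increment $H_i(s)-H_i(s-1)$. It raises the level of $i$ at a successor $j$ from period $s+l_{ij}$ on. A *drop* at $\tau$ is the price $\lambda_{i,\tau-1}$. It lowers the level of $i$ at every successor from period $\tau$ on.

Each construction has a distinguished arc $(i,k)$. A *pulse ending at $\tau$* is a drop of $i$ at $\tau$ together with an equal rise at $\tau-l_{ik}$. It leaves the level at $k$ unchanged. At a successor $j$ with a smaller lag, it adds its size to the level in the $l_{ik}-l_{ij}$ periods before $\tau$.

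Sector $i$ will carry only pulses. For each pulse, it will be tied at $k$, in periods $\tau-1$ and $\tau$, with a sector whose level is affected by no rise or drop between those periods. Consequently, in the data $(H',\lambda')$ of Proposition 3, the rise and the drop of each pulse are still equal. Its new size is a $y$-coefficient of the facet. We always choose $r$ to be the sector-period priced by the first pulse.

*A sector $i$ precedes three joints $k,j,m$.* Fix $n\ge2$ and set $l_{ik}=n+1$, $l_{ij}=n$, and $l_{im}=1$. Give $i$ unit pulses ending at $n+1,\dots,2n$, and a pulse of size $n$ ending at $3n$.

Put $U=3n+1$. Give all other arcs into $k$, $j$, and $m$ the lags $3U$, $2U$, and $U$, respectively. For each of their tails $c$, let $H_c$ equal 0 before $-2U$, equal 1 on $[-2U,-U)$, and equal $n$ from $-U$ on. Throughout $[0,3n]$, these sectors have levels 0, 1, and $n$ at $k$, $j$, and $m$, respectively.

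Sector $i$ is tied at $k$ throughout this interval. It is tied at $j$ in periods $n,\dots,2n-1$, in each of which exactly one unit pulse is present. So all the unit pulses receive the same new size $\sigma>0$.

It is also tied at $m$ in period $n$, when all the unit pulses are present, and in period $2n$, when only the last pulse is present. The last pulse therefore receives size $n\sigma$, and Condition 2 fails.

*A joint $j$ has three predecessors $i,a,b$, and $i$ precedes another joint $k$.* Choose a predecessor $c\ne i$ of $k$. Exchanging $a$ and $b$ if necessary, assume that $c\ne a$. Set $l_{ik}=3$, and give all other arcs into $k$ lag 10.

Give $i$ unit pulses ending at 3 and 4. Give $a$ a rise of 2 at 1 and a drop of 2 at 3. Give $b$ a rise of 1 at 0 and a drop of 1 at 5. The levels at $j$ are as follows, and any further predecessor has level 0.

| Period | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
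| $i$ | 1 | 2 | 1 | 0 | 0 |
| $a$ | 0 | 2 | 0 | 0 | 0 |
| $b$ | 1 | 1 | 1 | 1 | 0 |

At $k$, no level is positive in periods 2, 3, and 4, and no rise or drop of $c$ has yet taken effect. Thus $i$ and $c$ are tied there, as required.

The ties between $i$ and $b$ in periods 1 and 3 give the two pulses a common new size $\sigma>0$. The ties between $i$ and $a$ in periods 2 and 5 give $\lambda'_{a,2}=2\sigma$. Again Condition 2 fails.

These two cases prove (a). Indeed, a block that is not thin has a node of degree at least three. If this is a left node, the first case applies. If it is a joint and the block has a second joint, then by connectivity one of its predecessors precedes another joint, and the second case applies.

*Part (b).* Take the nodes $o,i,a,b,c,j,m,k,d$. The arcs are

- from $o$ to each of $i,a,b,c$;
- from $i$ to each of $j,m,k$;
- $(a,j)$, $(b,m)$, and $(c,k)$;
- from each of $j,m,k$ to $d$.

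Set $l_{ik}=3$ and $\Theta=3n+10$. For $p=0,\dots,n$, give $i$ two pulses of size $2^p$, ending at $3p+2$ and $3p+3$. Its levels at $j$ and $m$ in periods $3p$, $3p+1$, and $3p+2$ are $2^p$, $2^{p+1}$, and $2^p$. At $k$ it is tied with $c$ at level 0.

Using rises only, give $a$ level $2^p$ at $j$ on $[3p,3p+2]$, and give $b$ level $2^{p+1}$ at $m$ on $[3p+1,3p+3]$.

Let $\sigma_p$ and $\tilde\sigma_p$ be the new sizes of the $p$th pair of pulses. The ties with $a$ in periods $3p$ and $3p+2$ give $\sigma_p=\tilde\sigma_p$. For $p<n$, the ties with $b$ in periods $3p+1$ and $3p+3$ give $\sigma_{p+1}=\sigma_p+\tilde\sigma_p$. Hence $\sigma_n=2^n\sigma_0>0$. □

**PROOF OF THEOREM 4.** Validity follows by summing the inequalities of the flights at their true occupancies.

Write $S_r$ for the capacity of $r$. Call a solution *full* if it assigns tight trajectories to at most $S(R)+1$ flights, cancels the rest, and uses every $r\in R$ exactly $S_r$ times. By Condition 1, full solutions are feasible. They lie on the face in question, whereas the origin does not. Let $\sum_fa_f\cdot w^f=a_0$ be any equation that holds on this face.

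Consider two $r$-simple trajectories, possibly of different flights. By Condition 2, we can greedily choose $S(R)-1$ other flights, with simple trajectories, that complete either one to a full solution. All $r$-simple trajectories $P$ therefore have the same value $a_f\cdot w(P)=:\lambda_r$, and $a_0=\sum_r\lambda_rS_r$.

Likewise, any tight trajectory $P$ of any flight $f$ can be completed to a full solution by at most $S(R)$ simple trajectories of other flights. Hence

$$a_f\cdot w(P)=\sum_{r\in R_f}\lambda_ry_r(P).$$

If $R_f=\emptyset$, this says that $a_f\cdot w$ vanishes on all trajectories of $f$.

Otherwise, the function $a_f\cdot w-\sum_{r\in R_f}\lambda_ry_r$ vanishes on the tight trajectories and on the unit vectors outside $R_f$. These generate the given facet of $K^f$. On $K^f$, the function therefore equals $\kappa_f\big(g_f(w)-\sum_{r\in R_f}y_r\big)$ for some scalar $\kappa_f$. Evaluating at the unit vectors in $R_f$ gives $\lambda_r=\kappa_f$ for every $r\in R_f$.

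By Condition 3, all these scalars have a common value $\kappa$. Thus $\sum_fa_f\cdot w^f=\kappa\sum_fg_f(w^f)$ throughout $IP$, and $a_0=\kappa S(R)$. The face is a facet. □

## References

Agustín, A., A. Alonso-Ayuso, L. F. Escudero, C. Pizarro. 2012. On air traffic flow management with rerouting. Part I: Deterministic case. *Eur. J. Oper. Res.* **219**(1) 156–166.

Balakrishnan, H., B. G. Chandran. 2014. Optimal large-scale air traffic flow management. Working paper, Massachusetts Institute of Technology, Cambridge, MA.

Balas, E., W. Pulleyblank. 1983. The perfectly matchable subgraph polytope of a bipartite graph. *Networks* **13**(4) 495–516.

Bertsimas, D., G. Lulli, A. Odoni. 2011. An integer optimization approach to large-scale air traffic flow management. *Oper. Res.* **59**(1) 211–227.

Bertsimas, D., S. Stock Patterson. 1998. The air traffic flow management problem with enroute capacities. *Oper. Res.* **46**(3) 406–422.

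Gale, D. 1957. A theorem on flows in networks. *Pacific J. Math.* **7** 1073–1082.

Kaibel, V., A. Loos. 2011. Finding descriptions of polytopes via extended formulations and liftings. arXiv:1109.0815.

Schrijver, A. 2003. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, Berlin.

Vande Vate, J. H. 1989. The path set polytope of an acyclic, directed graph with an application to machine sequencing. *Networks* **19** 607–614.

Wallace, S. W., R. J.-B. Wets. 1993. The facets of the polyhedral set determined by the Gale–Hoffman inequalities. *Math. Programming* **62** 215–222.

Zhu, G., P. Wei. 2019. A strong formulation for stochastic multiple constrained resources air traffic flow management with reroutes. arXiv:1902.10242.
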